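# THE OPTIMAL RESIDUAL BOUND FOR A SMOOTHING SPLINE AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smoothing spline of degree $2m-1$ may be specified by a bound $S$ on its mean squared residual. We determine how a nonrandom $S$ should be chosen. The data points are equally spaced, and the true curve lies in $W_2^{(m)}$ and is not a polynomial of degree less than $m$. The errors are independent and identically distributed with mean 0 and variance $\sigma^2$, and their squares have finite positive variance $\tau^2$. For estimating the curve, the best $S$ is asymptotically the $(2m-1)/4m$ quantile of the mean squared noise, which is below $\sigma^2$. For estimating the $\nu$th derivative, $1\le\nu\le m$, $S$ must be above $\sigma^2$. Some choice of $S$ gives convergence in mean square if and only if the tail of the errors is $o(x^{-4\nu-2})$. With more than $4\nu+2$ moments, all such choices are found. With more than $4\nu+4$ moments, and a curve in $W_2^{(3m)}$ obeying the natural boundary conditions, the best $S$ is $\sigma^2+\tau(2\nu\log n/n)^{1/2}(1+o(1))$.

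## 1. Introduction

Given data $y_i=g(t_i)+\epsilon_i$ at the points $t_i=(2i-1)/2n$, $i=1,\dots,n$, put

$$J(f)=\int_0^1(f^{(m)}(t))^2dt,\qquad R(f)=\frac1n\sum_{i=1}^n(f(t_i)-y_i)^2$$

for $f$ in the Sobolev space $W_2^{(m)}$ on $[0,1]$. The smoothing spline arises from either of two problems:

(A) minimize $R(f)+\lambda J(f)$;

(B) minimize $J(f)$ among all $f$ with $R(f)\le S$.

Let $p$ be the least squares polynomial of degree less than $m$. We write $f_S$ for the solution of (B), with $f_S=p$ if $S\ge R(p)$. Each $f_S$ solves (A) for some $\lambda(S)\in[0,\infty]$, which increases with $S$; see Reinsch [11], [12].

Throughout, $g\in W_2^{(m)}$ is fixed and is not a polynomial of degree less than $m$. The $\epsilon_i$ are independent and identically distributed, with

$$E\epsilon_i=0,\qquad E\epsilon_i^2=\sigma^2,\qquad 0<\tau^2=\operatorname{Var}\epsilon_i^2<\infty .$$

For normal errors $\tau=\sqrt2\,\sigma^2$.

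Reinsch [11] proposed taking $S$ within $\sigma^2\sqrt{2/n}$ of $\sigma^2$, and the experiments of Wold [15] favored values below $\sigma^2$. Wahba [14] found the best $\lambda$ for a version of (A) with boundary conditions and bounded the expected residual at that $\lambda$. She concluded that $S$ should be less than $\sigma^2$, and the factor she obtained differs from 1 by $O(n^{-4m/(4m+1)})$. She also mentioned criteria involving derivatives, and noted that their connection with $S$ had not been treated.

However, $\lambda(S)$ depends on the data. The residual $R(g)$ of the true curve fluctuates by $\tau/\sqrt n$, which is far more than the correction in [14]. A good $S$ therefore cannot be read off from a good $\lambda$. In this note we ask which $S$ minimizes the expected error of $f_S$ itself. The errors considered are

$$\psi_0(S)=\frac1n\sum_{i=1}^n(f_S(t_i)-g(t_i))^2,\qquad \psi_\nu(S)=\int_0^1(f_S^{(\nu)}-g^{(\nu)})^2,\quad 1\le\nu\le m .$$

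A nonrandom sequence $S_n$ is called *optimal* for $\psi_\nu$ if $E\psi_\nu(S_n)\le(1+o(1))\inf_SE\psi_\nu(S)$.

Problem (B) is an instance of the discrepancy principle. Hall and Titterington [6] and Lukas [8] compare the parameter which it selects with other choices, and [8] studies its variability. The sharpest results we know on the error are the oracle inequalities of Blanchard, Hoffmann and Reiß [2] and of Celisse and Wahl [3], for normal and sub-Gaussian noise respectively. Their bounds for the error at the data points contain a term of order $n^{-1/2}$, whose order cannot be improved, and they do not locate the best $S$ within $\sigma^2+O(n^{-1/2})$. Stankewitz [13] stresses that $S$ should be compared with the realized noise level. Harrach, Jahn and Potthast [7] observe, in a model with repeated measurements, that rare underestimates of this level can destroy convergence in mean square. We make use of both ideas. To our knowledge the optimal values and the necessary and sufficient conditions below are new.

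We obtain four results. Write $S_n=\sigma^2+\tau z_n/\sqrt n$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

First, $S_n$ is optimal for $\psi_0$ if and only if

$$\Phi(z_n)\to\frac{2m-1}{4m}$$

(Theorem 1). The true curve does not enter. For the cubic spline and normal errors, $nS/\sigma^2$ should be the $3/8$ quantile of $\chi^2_n$, and the expected error is then asymptotically $0.858\,\sigma^2/\sqrt n$. This supports the advice $S<\sigma^2$, with a correction of larger order than in [14].

For derivatives that advice must be reversed. Every $S=\sigma^2+O(n^{-1/2})$, and so every value in Reinsch's interval, gives $E\psi_\nu(S)\ge c\,n^{\nu-1/2}\to\infty$. Our second result (Theorem 2) is that some sequence gives $E\psi_\nu(S_n)\to0$ if and only if

$$x^{4\nu+2}P(|\epsilon_1|>x)\to0\qquad(x\to\infty).$$

Thus, if the errors follow Student's law with six degrees of freedom, no nonrandom $S$ makes the slope of the cubic spline converge in mean square. With a suitable nonrandom $\lambda$ in (A), finite variance is enough [10].

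Third, suppose the errors have a finite moment of order greater than $4\nu+2$. Then $E\psi_\nu(S_n)\to0$ if and only if $S_n\to\sigma^2$, $z_n$ is eventually positive, and

$$z_n^2-(2\nu-1)\log n+(2\nu+2)\log\log n\to+\infty$$

(Theorem 3). This condition involves neither $g$ nor $m$.

Fourth, suppose the errors have a finite moment of order greater than $4\nu+4$, and that $g\in W_2^{(3m)}$ has $g^{(m)},\dots,g^{(2m-1)}$ vanishing at 0 and 1. Then every optimal sequence for $\psi_\nu$ has $z_n\sim(2\nu\log n)^{1/2}$, and we find the minimum expected error with its constant (Theorem 4). For other curves we obtain only the lower bound on the optimal $S$ which follows from Theorem 3.

## 2. The Optimal Choice of S for the Curve

Let $\langle u,v\rangle_n=n^{-1}\sum u_iv_i$, with norm $\|\cdot\|_n$. A function appearing in these expressions stands for its values at the $t_i$. The $\mathcal L_2$ norm is $\|\cdot\|$. The letters $K$ and $c$ denote positive constants which do not depend on $n$ or $S$, and $n$ is always taken sufficiently large.

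Let $H_\lambda v$ be the solution of (A) for the data vector $v$. As a matrix, $H_\lambda$ is symmetric. Its eigenvectors do not depend on $\lambda$, and its eigenvalues have the form $(1+\lambda\mu_k)^{-1}$ with $\mu_k\ge0$; see [4]. As $\lambda$ increases, $\|H_\lambda v\|_n$ and $J(H_\lambda v)$ decrease and $\|v-H_\lambda v\|_n$ increases. The matrix $\Pi=H_\infty$ projects onto the polynomials of degree less than $m$. For $0<\lambda<\infty$,

$$\langle v,H_\lambda v\rangle_n=\max_f\{2\langle v,f\rangle_n-\|f\|_n^2-\lambda J(f)\}=\|H_\lambda v\|_n^2+\lambda J(H_\lambda v).\tag{2.1}$$

We have $R(f_S)=\min(S,R(p))$. Applying $(a-b)^2\le|a^2-b^2|$, $a,b\ge0$, to the eigenvalues of $I-H_\lambda$, as in [2, Proposition 2.1], gives

$$\|f_S-f_{S'}\|_n^2\le|S-S'|.\tag{2.2}$$

**Lemma 1.** Let $\lambda=N^{-2m}$. Then $\operatorname{Trace}H_\lambda\le KN$ for $N\ge1$. If $N\to\infty$ and $N/n\to0$, then

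$$\operatorname{Trace}H_\lambda\sim\beta N,\qquad\operatorname{Trace}H_\lambda^2\sim\Big(1-\frac1{2m}\Big)\beta N,\qquad\beta=\frac1\pi\int_0^\infty\frac{dx}{1+x^{2m}} .$$

*Proof.* We use the expansion of [14]. Let $\omega_k=(k-\frac12)\pi$ and $s_k(t)=\sqrt2\sin\omega_kt$. The $s_k$ are a $J$-orthogonal basis of the subspace $W^0$ given by the $m$ conditions $f(0)=f'(1)=f''(0)=\dots=0$, and $J(s_k)=\omega_k^{2m}$.

The vectors $s_1,\dots,s_n$ are orthonormal for $\langle\cdot,\cdot\rangle_n$. Also $s_j=\pm s_k$ at the data points whenever $\omega_j=|\omega_k+2\pi nl|$ for an integer $l$. Hence the smoothing matrix of (A), with $f$ restricted to $W^0$, has eigenvalues $(1+\lambda/\ell_k)^{-1}$, where

$$\ell_k=\sum_{l=-\infty}^\infty|\omega_k+2\pi nl|^{-2m}=\omega_k^{-2m}\big(1+O((k/n)^{2m})\big),\qquad k=1,\dots,n.$$

For this matrix the assertions follow by comparing sums with integrals, since $\int_0^\infty(1+x^{2m})^{-2}dx=(1-\frac1{2m})\pi\beta$.

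By (2.1), removing the $m$ conditions adds a nonnegative definite matrix of rank at most $m$. All eigenvalues lie in $[0,1]$, so by interlacing each trace changes by at most $m$. ∎

Let

$$\bar\epsilon=\frac1n\sum\epsilon_i,\qquad T=\|\epsilon\|_n^2=R(g),\qquad V=T-\bar\epsilon^{\,2}=R(g+\bar\epsilon),\qquad Z_n=\sqrt n\,(T-\sigma^2)/\tau .$$

Both $Z_n$ and $\sqrt n(V-\sigma^2)/\tau$ are asymptotically standard normal and have bounded second moments. Expanding $R(p)=\|(I-\Pi)(g+\epsilon)\|_n^2$ shows that $R(p)-V$ tends in probability to the squared $\mathcal L_2$ distance from $g$ to the polynomials of degree less than $m$. This distance is positive.

Next put $N_0=n^{1/(2m+1)}$, $\lambda_0=N_0^{-2m}$, and

$$\eta^2=\langle\epsilon,H_{\lambda_0}\epsilon\rangle_n+4\lambda_0J(g).$$

By Lemma 1, $E\eta^2\le Kn^{-2/3}$. Note that $|\bar\epsilon|\le\|\Pi\epsilon\|_n\le\eta$.

**Lemma 2.** If $S\ge V$, then $J(f_S)\le J(g)$ and

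$$\big|\psi_0(S)^{1/2}-(\min(S,R(p))-V)_+^{1/2}\big|\le4\eta.\tag{2.3}$$

For every $S\ge0$ and $1\le\nu\le m$,

$$\psi_0(S)^{1/2}\le|S-V|^{1/2}+4\eta,\qquad\psi_\nu(S)^{1/2}\ge\psi_0(S)^{1/2}-\eta.\tag{2.4}$$

*Proof.* Let $h=f_S-g$. If $S\ge V$, then $g+\bar\epsilon$ satisfies the constraint in (B), so $J(f_S)\le J(g)$ and $J(h)\le4J(g)$. Applying (2.1) to multiples of $h$,

$$|\langle\epsilon,h\rangle_n|\le\langle\epsilon,H_{\lambda_0}\epsilon\rangle_n^{1/2}\big(\|h\|_n^2+\lambda_0J(h)\big)^{1/2}\le\eta(\|h\|_n+\eta).$$

Now $R(f_S)-T=\|h\|_n^2-2\langle\epsilon,h\rangle_n$. Hence $\|h\|_n$ differs from $(R(f_S)-T)_+^{1/2}$ by at most $3\eta$. Since $0\le T-V\le\eta^2$, (2.3) follows.

The first part of (2.4) follows from (2.3) at $S=V$, together with (2.2). For the second part, $\Pi h=\Pi\epsilon$, and subtracting from $h$ its Taylor polynomial of degree $\nu-1$ shows that $\|(I-\Pi)h\|_n\le\|h^{(\nu)}\|$. ∎

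**Theorem 1.** Let $S_n=\sigma^2+\tau z_n/\sqrt n\ge0$, with $z_n\to z\in[-\infty,\infty]$. Then $\sqrt n\,E\psi_0(S_n)\to\tau\Lambda(z)$, where $\Lambda(\pm\infty)=\infty$ and otherwise

$$\Lambda(z)=\frac{4m}{2m+1}\Big\{\phi(z)+z\Big(\Phi(z)-\frac{2m-1}{4m}\Big)\Big\}.$$

Consequently a sequence is optimal for $\psi_0$ if and only if $z_n\to z^*$, where $\Phi(z^*)=(2m-1)/4m$.

*Proof.* Let $\rho(x)=x$ for $x\ge0$, and $\rho(x)=\frac{2m-1}{2m+1}|x|$ for $x<0$. We first show that for each $x$,

$$\sqrt n\,\psi_0(V+x/\sqrt n)\to\rho(x)\quad\text{in probability}.\tag{2.5}$$

For $x\ge0$ this follows from (2.3).

For negative $x$, fix $a>0$ and let $\lambda=(a\sqrt n)^{-2m}$, $H=H_\lambda$ and $b=g-Hg$. Then $\|b\|_n^2\le\lambda J(g)=O(1/n)$, and

$$R(Hy)-T=-\langle\epsilon,(2H-H^2)\epsilon\rangle_n+2\langle(I-H)b,\epsilon\rangle_n+\|b\|_n^2 .$$

The middle term has variance $O(n^{-2})$. For symmetric $B$, the form $\langle\epsilon,B\epsilon\rangle_n$ has mean $\sigma^2n^{-1}\operatorname{Trace}B$ and variance at most $Kn^{-2}\operatorname{Trace}B^2$. By Lemma 1, therefore, in probability,

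$$\sqrt n\,(R(Hy)-V)\to-\Big(1+\frac1{2m}\Big)\sigma^2\beta a,\qquad\sqrt n\,\|H\epsilon\|_n^2\to\Big(1-\frac1{2m}\Big)\sigma^2\beta a.\tag{2.6}$$

Choose $a$ so that the first limit is $x$. The second is then $\rho(x)$. Since $Hy-g=H\epsilon-b$, (2.2) gives (2.5).

By (2.2) again, the convergence in (2.5) is uniform on bounded sets of $x$. For finite $z$ it follows that $\sqrt n\,\psi_0(S_n)$ tends in law to $\tau\rho(z-Z)$, with $Z$ standard normal. By (2.4) these variables are uniformly integrable, and a direct calculation gives $E\rho(z-Z)=\Lambda(z)$.

If $z=+\infty$, then $\sqrt n\,\psi_0(S_n)\to\infty$ in probability by (2.3). If $z=-\infty$, then for each $a$, with probability tending to 1, $S_n<R(Hy)$ and so $\lambda(S_n)\le\lambda$. By monotonicity, $\psi_0(S_n)^{1/2}\ge\|H\epsilon\|_n-\|b\|_n$ on this event. Since $a$ is arbitrary in (2.6), again $\sqrt n\,\psi_0(S_n)\to\infty$ in probability.

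Finally, $\Lambda'(z)$ is a positive multiple of $\Phi(z)-(2m-1)/4m$, so $z^*$ is the only minimum. The last assertion follows by taking subsequences along which $z_n$ converges in $[-\infty,\infty]$. ∎

## 3. The Optimal Choice of S for a Derivative

Fix $\nu$ with $1\le\nu\le m$. We need two inequalities. The first is

$$\|f^{(j)}\|^2\le K\big(N^{2j}\|f\|_n^2+N^{2j-2m}J(f)\big),\qquad0\le j\le m,\quad1\le N\le n.\tag{3.1}$$

With $\|f\|$ in place of $\|f\|_n$ this is the usual interpolation inequality [1, Theorem 5.2]. It remains to see that $\|f\|^2\le K(\|f\|_n^2+n^{-2m}J(f))$. This follows by rescaling each group of $m$ adjacent cells of length $1/n$, since a polynomial of degree less than $m$ is determined by $m$ values.

For the second, write $J(u,w)=\int u^{(m)}w^{(m)}$. Given $u\in W_2^{(m)}$ and $\delta>0$, there is a $K_\delta$ such that, for large $n$ and all $w$,

$$|J(u,w)|\le\delta J(w)^{1/2}+K_\delta\|w\|_n.\tag{3.2}$$

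To see this, approximate $u^{(m)}$ within $\delta/2$ in $\mathcal L_2$ by a smooth function of compact support in $(0,1)$, integrate by parts, and use (3.1) with $j=0$, $N=n$.

When $S$ falls short of $V$, the spline is forced to reproduce part of the noise. The next two lemmas show that the cost is measured by

$$\Gamma_n(S)=n^{2\nu}E\big[U\min(U,1)^{2\nu}\big],\qquad U=(V-S)_+ .$$

Note that $\Gamma_n$ decreases in $S$. Let $e$ be the vector with entries $\epsilon_i-\bar\epsilon$, so that $\|e\|_n^2=V$.

**Lemma 3.** Let $0\le S\le2\sigma^2$, and let $f\in W_2^{(\nu)}$ be any estimate which always satisfies $R(f)\le S$. Then

$$E\|f^{(\nu)}-g^{(\nu)}\|^2\ge c\,\Gamma_n(S)-K/n .$$

*Proof.* Let $h=f-g-\bar\epsilon$. For $N\ge1$ let $B_N$ be the smoothing matrix with $\nu$ in place of $m$ and $\lambda=N^{-2\nu}$. By (2.1),

$$V-S\le2\langle e,h\rangle_n-\|h\|_n^2\le\langle e,B_Ne\rangle_n+N^{-2\nu}\|h^{(\nu)}\|^2 .$$

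Condition on the unordered set of errors, denoted $\mathcal G$. This fixes $V$ and $U$, and makes $e$ a uniformly random permutation of a vector with sum zero. Since $B_N$ preserves constants, Lemma 1 gives

$$E[\langle e,B_Ne\rangle_n\mid\mathcal G]=V\,\frac{\operatorname{Trace}B_N-1}{n-1}\le\frac{K_1NV}{n}.$$

When $U>0$, choose $N=nU/(2K_1V)$, which is determined by $\mathcal G$. If $N\ge1$, we obtain $E[\|h^{(\nu)}\|^2\mid\mathcal G]\ge N^{2\nu}U/2$. If $N<1$, then $N^{2\nu}U/2\le K_1V/n$. In both cases

$$E[\|h^{(\nu)}\|^2\mid\mathcal G]\ge N^{2\nu}U/2-K_1V/n .$$

Now use $U/V=U/(S+U)\ge\min(U,1)/(1+2\sigma^2)$ and take expectations. ∎

If $S=\sigma^2+O(n^{-1/2})$, the central limit theorem gives $P(U>n^{-1/2})\ge c$. Hence $E\psi_\nu(S)\ge c\,n^{\nu-1/2}$, as stated in the Introduction. Lemma 3 shows that no other estimate satisfying the same residual bound can avoid this.

**Lemma 4.** For every $S\ge0$,

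$$E[\psi_\nu(S);V>S]\le K\big(\Gamma_n(S)+P(V>S)+n^{-2/3}\big).$$

*Proof.* We bound $J(f_S)$ by constructing a function which satisfies the constraint.

For an integer $L$, $1\le L\le n$, take $\lfloor n/L\rfloor$ consecutive intervals of length $L/n$, starting at 0. On each, place a rescaled copy of $t^m(1-t)^m(1-2t)$ if $L\ge2$, or of $t^m(1-t)^m$ if $L=1$, extended by zero. Let $\mathcal E_L\subset W_2^{(m)}$ be the span of these functions, and let $\Pi_L$ be the projection onto it for $\langle\cdot,\cdot\rangle_n$. The supports do not overlap, and each function has $\|\cdot\|_n^2\ge cL/n$. Thus

$$J(w)\le K(n/L)^{2m}\|w\|_n^2,\qquad w\in\mathcal E_L .$$

Suppose that $\|\Pi_Le\|_n^2\ge U>0$. Take $w=\theta\,\Pi_Le$ with $\theta=U/\|\Pi_Le\|_n^2\le1$. Then $\|w\|_n^2\le U$ and

$$R(g+\bar\epsilon+w)=V-(2\theta-\theta^2)\|\Pi_Le\|_n^2\le S .$$

Therefore

$$J(f_S)\le K\big(1+(n/L)^{2m}U\big).\tag{3.3}$$

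The value $L=1$ is always available, since $\|\Pi_1e\|_n^2=V\ge U$.

For $L\ge2$ each generating function sums to zero over the data points. Hence $\|\Pi_Le\|_n^2=n^{-1}\sum_j\zeta_j^2$, where the $\lfloor n/L\rfloor$ variables $\zeta_j$ are independent linear combinations of the errors, with coefficient vectors of unit Euclidean length. Here $E\zeta_j^2=\sigma^2$ and $E\zeta_j^4\le K$, so $P(\zeta_j^2\ge\sigma^2/2)\ge c$ by the Paley–Zygmund inequality. By Hoeffding's inequality there is a $c_1>0$ for which the event

$$\Omega=\{\|\Pi_Le\|_n^2\ge c_1/L\ \text{ for all }2\le L\le n/N_0\}$$

has $P(\Omega^c)\le Kne^{-cN_0}$.

Let $U>0$. On $\Omega$ use $L=\lfloor\min(c_1/U,\,n/N_0)\rfloor$ if this is at least 2. In all other cases use $L=1$. Then (3.3) gives $J(f_S)\le K(1+M^{2m}U)$, where

$$M=\min(n,\max(N_0,nU))\ \text{ on }\Omega,\qquad M=n\ \text{ on }\Omega^c .$$

We also have $J(f_V)\le J(g)$ and $\|f_S-f_V\|_n^2\le U$. Apply (3.1) to $f_S-f_V$ with $N=M$, and to $f_V-g$ with $N=1$. Using Lemma 2 for the latter,

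$$\psi_\nu(S)\le K(M^{2\nu}U+1+\eta^2).$$

Finally, since $N_0^{2\nu+1}\le n$,

$$M^{2\nu}U\le n^{2\nu}U\min(U,1)^{2\nu}+1+n^{2\nu}1_{\Omega^c}.$$

Taking expectations over $\{V>S\}$ proves the lemma. ∎

**Lemma 5.** If $E\psi_\nu(S_n)\to0$, then $\limsup S_n\le\sigma^2$ and $\Gamma_n(S_n)\to0$. Conversely, if $S_n\to\sigma^2$, $\Gamma_n(S_n)\to0$ and $P(V>S_n)\to0$, then $E\psi_\nu(S_n)\to0$.

*Proof.* If $S_n\ge\sigma^2+\delta$ along a subsequence, then (2.3) and (2.4) keep $\psi_\nu(S_n)$ away from zero with probability tending to 1. So the first statement follows from Lemma 3.

For the converse, by Lemma 4 we need only consider the event $V\le S_n$. There $h=f_{S_n}-g$ satisfies $J(g+h)\le J(g)$. By (3.2),

$$J(h)\le-2J(g,h)\le4\delta J(g)^{1/2}+2K_\delta\|h\|_n .$$

Now $E\|h\|_n^2\to0$ by (2.4), and $\delta$ is arbitrary. Thus $E[J(h);V\le S_n]\to0$, and (3.1) with $N=1$ completes the proof. ∎

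To evaluate $\Gamma_n$ we use two known results on sums of independent variables. The inequality of Fuk and Nagaev [5], applied to the $\epsilon_i^2-\sigma^2$, gives for all $u,r>0$

$$P(Z_n\ge u)\le nP\big(\epsilon_1^2>\tau u\sqrt n/r\big)+(er/u^2)^r,\tag{3.4}$$

where $e$ now denotes the base of natural logarithms. The theorem on moderate deviations (see Michel [9]) states that if $E|\epsilon_1|^{2q}<\infty$ and $0<\gamma<q-2$, then

$$P(Z_n>u)\sim1-\Phi(u)\quad\text{uniformly for }0\le u\le(\gamma\log n)^{1/2}.\tag{3.5}$$

**Theorem 2.** There is a nonrandom sequence $S_n$ with $E\psi_\nu(S_n)\to0$ if and only if $x^{4\nu+2}P(|\epsilon_1|>x)\to0$ as $x\to\infty$.

*Proof.* Suppose that such a sequence exists. By Lemma 5, $\Gamma_n(2\sigma^2)\to0$, and so

$$n^{2\nu}P(V\ge2\sigma^2+1)\to0 .$$

Now $nV\ge(\epsilon_i-\epsilon_j)^2/2$ for any $i,j$. Let $C^2=2(2\sigma^2+1)$. Considering $\lfloor n/2\rfloor$ disjoint pairs,

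$$P(V\ge2\sigma^2+1)\ge c\min\big(1,\;nP(|\epsilon_1-\epsilon_2|\ge C\sqrt n)\big).$$

Also $P(|\epsilon_1-\epsilon_2|\ge C\sqrt n)\ge\frac12P(|\epsilon_1|\ge2C\sqrt n)$ for large $n$. Hence $n^{2\nu+1}P(|\epsilon_1|\ge2C\sqrt n)\to0$, which is equivalent to the tail condition.

Conversely, assume the tail condition and fix $\delta>0$. Since $V\le T$, (3.4) with $r=2\nu+1$ gives

$$\Gamma_n(\sigma^2+\delta)\le n^{2\nu}\int_\delta^\infty P(T-\sigma^2>s)\,ds\le n^{2\nu}\int_\delta^\infty\Big\{nP(\epsilon_1^2>ns/r)+K(ns^2)^{-r}\Big\}ds .$$

The first probability in the last integral is $o(1)(ns)^{-r}$, uniformly in $s\ge\delta$. So the right side tends to 0. Also $P(V>\sigma^2+\delta)\to0$. Both limits persist if $\delta=\delta_n$ tends to 0 slowly enough, and Lemma 5 applies. ∎

**Lemma 6.** Let $E|\epsilon_1|^{2q}<\infty$ for some $q>2\nu+1$, and let $0<\gamma<q-2$. Then, uniformly for $1\le z\le(\gamma\log n)^{1/2}$, the quantity $\Gamma_n(\sigma^2+\tau z/\sqrt n)$ lies between two positive constant multiples of

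$$n^{\nu-1/2}\,z^{-2\nu-2}\,e^{-z^2/2}.$$

*Proof.* Choose $\gamma<\gamma'<q-2$ and put $z'=(\gamma'\log n)^{1/2}$. Since $U\le\tau(Z_n-z)_+/\sqrt n$,

$$\Gamma_n\le Kn^{\nu-1/2}\int_z^\infty(u-z)^{2\nu}P(Z_n>u)\,du .$$

By (3.5), the part of the integral with $u\le z'$ is at most $Kz^{-2\nu-2}e^{-z^2/2}$. For $z'\le u\le e\log n$ we use $P(Z_n>u)\le P(Z_n>z')\le Kn^{-\gamma'/2}$. For $u\ge e\log n$, (3.4) with $r=\log n$ gives

$$P(Z_n>u)\le Kn^{1-q/2}(\log n)^qu^{-q}+u^{-\log n}.$$

As $q>2\nu+1$, the last two ranges contribute $O(n^{-\gamma'/2}(\log n)^K)$. This is negligible because $\gamma'>\gamma$.

For the lower bound, $U\ge\tau/(z\sqrt n)$ whenever $Z_n>z+2/z$ and $\bar\epsilon^{\,2}\le\tau/(z\sqrt n)$. By (3.5) the first event has probability at least $cz^{-1}e^{-z^2/2}$. Since $E|\bar\epsilon|^{2q}\le Kn^{-q}$, the second fails with probability at most $Kz^qn^{-q/2}$, which is negligible. Hence

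$$\Gamma_n\ge c\,n^{2\nu}(z\sqrt n)^{-2\nu-1}z^{-1}e^{-z^2/2}.\qquad∎$$

**Theorem 3.** Let $E|\epsilon_1|^\alpha<\infty$ for some $\alpha>4\nu+2$, and let $S_n=\sigma^2+\tau z_n/\sqrt n\ge0$. Then $E\psi_\nu(S_n)\to0$ if and only if $S_n\to\sigma^2$, $z_n>0$ for large $n$, and

$$z_n^2-(2\nu-1)\log n+(2\nu+2)\log\log n\to+\infty .$$

*Proof.* For real $x$ put

$$z_n(x)=\big((2\nu-1)\log n-(2\nu+2)\log\log n+x\big)^{1/2}.$$

Apply Lemma 6 with $q=\alpha/2$ and $2\nu-1<\gamma<q-2$. For large $n$, $\Gamma_n(\sigma^2+\tau z_n(x)/\sqrt n)$ lies between $ce^{-x/2}$ and $Ke^{-x/2}$, where $c$ and $K$ do not depend on $x$.

Since $\Gamma_n$ is decreasing, $\Gamma_n(S_n)\to0$ if and only if, for every $x$, $z_n\ge z_n(x)$ for all large $n$. In that case $P(V>S_n)\to0$ as well. The theorem now follows from Lemma 5. ∎

To locate the optimum we must also know the cost of taking $S$ too large. Suppose from now on that

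$$g\in W_2^{(3m)},\qquad g^{(k)}(0)=g^{(k)}(1)=0,\quad k=m,\dots,2m-1.\tag{3.6}$$

Put $u=(-1)^mg^{(2m)}$. Then $J(g,\chi)=\int u\chi$ for all $\chi\in W_2^{(m)}$. In particular $u\ne0$, and $u$ is orthogonal to the polynomials of degree less than $m$. Therefore

$$\theta_\nu=\|g^{(2m+\nu)}\|^2/\|g^{(2m)}\|^2$$

is finite and positive.

**Lemma 7.** Assume (3.6), and let $E|\epsilon_1|^\alpha<\infty$ for some $\alpha>6$. Let $S_n=\sigma^2+\tau z_n/\sqrt n$, where $z_n>0$ and $z_n^2/\log n$ tends to a finite limit greater than 1. Then

$$E[\psi_\nu(S_n);V\le S_n]\sim\theta_\nu(S_n-\sigma^2).$$

*Proof.* We begin with the bias $b_\lambda=g-H_\lambda g$. The normal equations of (A) read

$$\langle b_\lambda,\chi\rangle_n+\lambda J(b_\lambda,\chi)=\lambda\int u\chi,\qquad\chi\in W_2^{(m)} .$$

Taking $\chi=w=b_\lambda/\lambda-u$ gives

$$\|w\|_n^2+\lambda J(w)=\int uw-\langle u,w\rangle_n-\lambda J(u,w).$$

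The quadrature error on the right is at most $n^{-1}\int|(uw)'|\le Kn^{-1}(\|w\|_n+J(w)^{1/2})$. Using (3.2) for the last term, we find

$$\|w\|_n^2+\lambda J(w)\le\Big(\frac Kn+\lambda K_\delta\Big)^2+\lambda\Big(\frac K{n\lambda}+\delta\Big)^2 .$$

Thus $w\to0$ in $W_2^{(m)}$ when $\lambda\to0$ and $n\lambda\to\infty$. In that case $\|b_\lambda\|_n\sim\lambda\|u\|$ and $\|b_\lambda^{(\nu)}\|\sim\lambda\|u^{(\nu)}\|$.

The same inequality keeps $\|b_\lambda\|_n$ away from 0 for each small fixed $\lambda$, and monotonicity then does so for all larger $\lambda$. Also $\|b_\lambda^{(\nu)}\|\le K$ for all $\lambda$, by (3.1). Let $\lambda_1=n^{-3/10}$. We conclude that, on the range $\lambda_1\le\lambda\le\infty$, the ratio

$$r_n(\lambda)=\|b_\lambda^{(\nu)}\|/\|b_\lambda\|_n$$

is uniformly bounded, and that it tends to $\theta_\nu^{1/2}$ whenever $n\to\infty$ and $\|b_\lambda\|_n\to0$.

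Next consider the noise. For $\lambda\ge\lambda_1$, monotonicity and (2.1) give

$$\|H_\lambda\epsilon\|_n^2+J(H_\lambda\epsilon)\le\xi^2=\lambda_1^{-1}\langle\epsilon,H_{\lambda_1}\epsilon\rangle_n .$$

By Lemma 1, $E\xi^2\le Kn^{-11/20}$.

Let $G$ be the event that $\lambda(S_n)\ge\lambda_1$ and $V\le S_n$. Write $b=b_{\lambda_1}$, so that $\|b\|_n^2=O(n^{-3/5})$. If $\lambda(S_n)<\lambda_1$, then

$$S_n\le R(H_{\lambda_1}y)\le V+\|b\|_n^2+2\langle(I-H_{\lambda_1})b,\epsilon\rangle_n .$$

By Chebyshev's inequality, the last term exceeds $n^{-1/2}$ with probability $O(n^{-3/5})$. Hence, by (3.5),

$$P(G^c)\le P(Z_n>z_n-2/\tau)+O(n^{-3/5})=o(n^{-1/2}).$$

On $\{V\le S_n\}$ we have $\psi_\nu(S_n)\le K(1+\eta^2)$, by Lemma 2 and (3.1). So the part of this event outside $G$ contributes $o(n^{-1/2})$ to the expectation.

On $G$ we have $f_{S_n}-g=H_\lambda\epsilon-b_\lambda$ with $\lambda=\lambda(S_n)\ge\lambda_1$. Therefore

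$$\big|\psi_\nu(S_n)^{1/2}-r_n(\lambda)\,\psi_0(S_n)^{1/2}\big|\le K\xi .$$

Let $d_n=S_n-\sigma^2$. Then $(S_n-V)/d_n\to1$ in mean square, and $E(\eta^2+\xi^2)=o(d_n)$. By (2.3), $\psi_0(S_n)/d_n\to1$ in probability. It follows that $\|b_\lambda\|_n\to0$, and then that $1_G\psi_\nu(S_n)/d_n\to\theta_\nu$, both in probability. These last variables are bounded by $K(|S_n-V|+\eta^2+\xi^2)/d_n$, which is uniformly integrable. The lemma follows. ∎

**Theorem 4.** Assume (3.6), and let $E|\epsilon_1|^\alpha<\infty$ for some $\alpha>4\nu+4$. Then every optimal sequence for $\psi_\nu$ satisfies

$$S_n=\sigma^2+\tau\Big(\frac{2\nu\log n}{n}\Big)^{1/2}(1+o(1)),$$

and

$$\inf_SE\psi_\nu(S)=\frac{\|g^{(2m+\nu)}\|^2}{\|g^{(2m)}\|^2}\;\tau\Big(\frac{2\nu\log n}{n}\Big)^{1/2}(1+o(1)).$$

*Proof.* Let $a_n=\tau(\log n/n)^{1/2}$. First take $S=\sigma^2+\gamma^{1/2}a_n$ with $2\nu<\gamma<\alpha/2-2$. By Lemma 6 and (3.5), both $\Gamma_n(S)$ and $P(V>S)$ are $o(n^{-1/2})$. Lemmas 4 and 7 then give $E\psi_\nu(S)\sim\theta_\nu\gamma^{1/2}a_n$. Letting $\gamma$ decrease to $2\nu$,

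$$\limsup_n\ a_n^{-1}\inf_SE\psi_\nu(S)\le\theta_\nu(2\nu)^{1/2}.\tag{3.7}$$

Now let $S_n$ be optimal. Pass to a subsequence along which $(S_n-\sigma^2)/a_n\to l\in[-\infty,\infty]$.

If $l<(2\nu)^{1/2}$, then eventually $S_n\le\sigma^2+\gamma^{1/2}a_n$ for some $0<\gamma<2\nu$. Lemmas 3 and 6 give

$$E\psi_\nu(S_n)\ge c\,n^{-1/2+(2\nu-\gamma)/2}(\log n)^{-\nu-1},$$

which contradicts (3.7).

If $l=+\infty$, then $\psi_\nu(S_n)/a_n\to\infty$ in probability by Lemma 2, and this also contradicts (3.7).

Thus $(2\nu)^{1/2}\le l<\infty$. Lemma 7 now gives $\liminf E\psi_\nu(S_n)/a_n\ge\theta_\nu l$ along the subsequence. Comparison with (3.7) shows that $l=(2\nu)^{1/2}$ and that $E\psi_\nu(S_n)/a_n\to\theta_\nu(2\nu)^{1/2}$. Since every subsequence has a further subsequence of this kind, both assertions follow. ∎

For normal errors, then, the cubic spline estimates the curve best with $S\approx\sigma^2(1-0.45/\sqrt n)$. Under (3.6) it estimates the slope best with $S\approx\sigma^2(1+2\sqrt{\log n/n})$.
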